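\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Top}{\operatorname{top}_\Gamma}

\begin{document}
\title{$\Gamma$--counterparts with assignment structure:\\ a proof without duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
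Adelhütte and Liers proved that, in a nonlinear program with assignment
structure, an uncertain parameter shared by several terms can be split into
independent parameters without changing the $\Gamma$--counterpart. For
$0/1$--valued terms, they concluded that polynomially many nominal programs
suffice to solve it. We prove their theorem from the definition, by observing
that a matrix with at most one nonzero entry per row has the same nonzero row
sums as nonzero entries. The argument needs no duality and no decomposition of
the feasible set, and it shows that the two robust objectives agree at every
feasible point. One classical inequality, proved here in a line, then yields the
oracle result, the reduced number of oracle calls and the approximation
guarantee together.
\end{abstract}

\section{Introduction}
A robust solution is judged by its cost in the worst scenario. To keep this
criterion from being too pessimistic, Bertsimas and Sim \cite{BS} allow only
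$\Gamma$ coefficients to leave their nominal values. For binary linear programs,
the resulting problem reduces to a short list of nominal ones. Adelhütte and
Liers \cite{AL} carried the model over to nonlinear objectives and identified
programs for which such a reduction survives. Their argument passes through
general reformulations based on duality. This note shows that the reformulations
can be bypassed.

\paragraph*{Contribution:}
The main theorem of \cite{AL}, Theorem~3.11 there, compares the programs
\begin{equation}\label{P:block}
\inf_{x\in\X}\ u^TBg(x)
\end{equation}
and
\begin{equation}\label{P:split}
\inf_{x\in\X}\ y^Tg(x),
\end{equation}
where $g$ is an arbitrary nonnegative function and $u$ and $y$ are uncertain.
Each $u_i$ multiplies a block of components of $g$, whereas
in~\eqref{P:split} every component has its own parameter. The theorem says that
the two $\Gamma$--counterparts are equivalent if just one component in each
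block is nonzero. We provide the following:
\begin{enumerate}
\item A proof of this theorem that uses no auxiliary result
(Theorem~\ref{T:main}). The nonzero component may depend on $x$, and a block may
also vanish entirely.
\item One short proof of the oracle results for $0/1$--functions, namely
Corollary~3.12 and Theorems~3.14--3.16 of \cite{AL}
(Theorem~\ref{T:oracle} and Corollary~\ref{C:algo}). It does not invoke the
theorems of \cite{BS} and \cite{LK}, from which they were originally derived.
\end{enumerate}
The simplification comes from comparing the two objectives at a fixed $x$,
before anything is reformulated or minimized.

\paragraph*{Outline:}
Section~\ref{S:model} fixes the model. Section~\ref{S:proofs} contains the
proofs, first for nonnegative functions and then for $0/1$--functions.
Section~\ref{S:examples} gives two applications and shows why the hypotheses
are needed. Section~\ref{S:conclusion} concludes.

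\paragraph*{Literature review:}
In \cite{AL}, linear programming duality, the Fenchel duality theorem of
\cite{BHV} and a breakpoint argument are combined to decompose a
$\Gamma$--counterpart into exponentially many subproblems (Theorem~3.10 there).
For $m$ blocks of size $n$, the main theorem is then obtained by matching the
$(m+1)2^m$ subproblems of~\eqref{P:block} with the $(mn+1)2^{mn}$ subproblems
of~\eqref{P:split}. Our proof uses none of these steps.

The binary case $g(x)=x$ has been treated several times. Bougeret, Pessoa and
Poss \cite{BPP} gave the reduction to nominal programs for product costs arising
in scheduling. Büsing, Gersing and Koster \cite{BGK} aggregate mutually
exclusive binary variables to strengthen robust formulations. The shortest
derivation for binary assignment structures that we know is that of Shao
\cite[Section~2.1]{Shao}, who dualizes the inner maximization and examines the
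slopes of a convex piecewise linear function. Our proof needs neither step, and
Theorem~\ref{T:main} also covers real--valued $g$.

The ingredients of Subsection~\ref{S:binary} are known. Enumerating thresholds,
and transferring approximation guarantees in this way, is due to \cite{BS}. The
list of thresholds was shortened in \cite{ALT} and then roughly halved by Lee
and Kwon \cite{LK}. That a whole interval of thresholds is optimal for a fixed
solution, so that some candidates can be skipped, is exploited in \cite{BGK}.
Lemma~\ref{L:threshold} is the classical formula for the sum of the largest
entries of a vector, see \cite{OT} and, in the language of conditional
value--at--risk, \cite{RU}. Its direct verification is folklore; see \cite{CS}
for its use in approximation algorithms. We claim as our contribution only the
direct proof of Theorem~\ref{T:main} and the resulting short route to the oracle
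results.

\section{The modeling framework}\label{S:model}
Throughout, $\X$ is a nonempty set, $[m]:=\{1,\dots,m\}$ and
$a^+:=\max\{0,a\}$.

\subsection{Recalling $\Gamma$--counterparts}
Consider an objective $\sum_{i\in I}f_i(x,u^i)$ with a finite index set $I$,
where $u^i$ ranges over a set $\cU_i$ that contains the nominal scenario
$\overline{u}^i$. For a positive integer $\Gamma$, the $\Gamma$--counterpart of
\cite{AL} is the problem of minimizing
\begin{equation}\label{E:def}
\max_{\cS\subseteq I:\,|\cS|\le\Gamma}
\Bigl\{\sum_{i\in\cS}\sup_{u^i\in\cU_i}f_i(x,u^i)
+\sum_{i\in I\setminus\cS}f_i(x,\overline{u}^i)\Bigr\}
\end{equation}
over $x\in\X$. We call
$d_i:=\sup_{u^i\in\cU_i}f_i(x,u^i)-f_i(x,\overline{u}^i)\ge0$ the
\emph{deviation} of term $i$ at $x$. It is finite in all cases below. Taking the
nominal value out of the maximum turns~\eqref{E:def} into
\begin{equation}\label{E:top}
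\sum_{i\in I}f_i(x,\overline{u}^i)+\Top(d),
\qquad\text{where}\quad
\Top(d):=\max_{\cS\subseteq I:\,|\cS|\le\Gamma}\ \sum_{i\in\cS}d_i .
\end{equation}
A term $u_ih(x)$ with $h(x)\ge0$ and
$u_i\in[\overline{u}_i,\overline{u}_i+\Delta u_i]$ has deviation
$\Delta u_i\,h(x)$.

\subsection{Programs with assignment structure}
Let $g\colon\X\to\R_{\ge0}^{mn}$ have the components $g_{i,j}$,
$(i,j)\in[m]\times[n]$. Let $B\in\R_{\ge0}^{m\times mn}$ be block diagonal, its
$i$--th block being the row $(b_{i,1},\dots,b_{i,n})$. Finally, let
$\overline{u},\Delta u\in\R^m_{\ge0}$ and $\Gamma\in[m]$.
Program~\eqref{P:block} consists of the $m$ terms
\[
u_i\sum_{j\in[n]}b_{i,j}\,g_{i,j}(x),
\qquad u_i\in[\overline{u}_i,\overline{u}_i+\Delta u_i].
\]
With $\overline{y}_{i,j}:=\overline{u}_ib_{i,j}$ and
$\Delta y_{i,j}:=\Delta u_ib_{i,j}$, program~\eqref{P:split} consists of the
$mn$ terms
\[
y_{i,j}\,g_{i,j}(x),
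\qquad y_{i,j}\in[\overline{y}_{i,j},\overline{y}_{i,j}+\Delta y_{i,j}].
\]
We write $R(x)$ for the robust objective~\eqref{E:def} of
program~\eqref{P:block} and $\widetilde R(x)$ for that of
program~\eqref{P:split}.

\begin{assumption}\label{A:assign}
For each $x\in\X$ and $i\in[m]$, at most one $j\in[n]$ satisfies
$g_{i,j}(x)\ne0$.
\end{assumption}

Condition~(28) of \cite{AL} asks for exactly one such index. It implies
Assumption~\ref{A:assign}, whether that index is read as fixed or as depending
on $x$. For $n=1$, Assumption~\ref{A:assign} holds automatically. Taking $B$ to
be the identity matrix therefore also covers the second class of programs in
\cite{AL}, namely $\inf_{x\in\X}u^Tl(x)$ with $l\colon\X\to\{0,1\}^m$.

\section{Reformulations at a fixed decision}\label{S:proofs}

\subsection{Nonnegative functions}

\begin{theorem}[cf.\ \cite{AL}, Theorem 3.11]\label{T:main}
Under Assumption~\ref{A:assign}, we have $R(x)=\widetilde R(x)$ for every
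$x\in\X$. In particular, the $\Gamma$--counterparts of programs~\eqref{P:block}
and~\eqref{P:split} have the same infimum and the same optimal solutions.
\end{theorem}

\begin{proof}
Fix $x$ and let $D$ be the $m\times n$ matrix with entries
$\Delta u_i\,b_{i,j}\,g_{i,j}(x)$. Both programs have the nominal value
$\overline{u}^TBg(x)=\overline{y}^Tg(x)$, so \eqref{E:top} reads
\begin{align*}
R(x)&=\overline{y}^Tg(x)+\Top(\text{row sums of }D),\\
\widetilde R(x)&=\overline{y}^Tg(x)+\Top(\text{entries of }D).
\end{align*}
No row of $D$ has two nonzero entries. Hence the nonzero row sums are exactly
the nonzero entries, counted with multiplicity. Zeros contribute nothing to the
sums that define $\Top$, so the two values agree.
\end{proof}

\subsection{$0/1$--functions and oracle calls}\label{S:binary}
To obtain an algorithm, we replace $\Top$ by a sum over the individual terms.

\begin{lemma}\label{L:threshold}
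For $d\in\R^I_{\ge0}$ and $\theta\ge0$,
\[
\Top(d)\le\Gamma\theta+\sum_{i\in I}(d_i-\theta)^+ .
\]
Equality holds if there is a set $\cS\subseteq I$ with $|\cS|\le\Gamma$ such
that
\begin{equation}\label{E:tight}
|\cS|\,\theta=\Gamma\theta,\qquad
d_i\ge\theta\ \ \forall i\in\cS,\qquad
d_i\le\theta\ \ \forall i\in I\setminus\cS.
\end{equation}
\end{lemma}

\begin{proof}
Every $\cS\subseteq I$ with $|\cS|\le\Gamma$ satisfies
\[
\sum_{i\in\cS}d_i=|\cS|\,\theta+\sum_{i\in\cS}(d_i-\theta)
\le\Gamma\theta+\sum_{i\in I}(d_i-\theta)^+,
\]
with equality under~\eqref{E:tight}.
\end{proof}

Set $N:=mn$ and number the pairs $(i,j)$ by $t\in[N]$ so that
\[
\Delta y_1\ge\dots\ge\Delta y_N\ge\Delta y_{N+1}:=0 .
\]
For $k\in[N+1]$, define a cost vector $c^k\in\R^N_{\ge0}$ and a function $H_k$
by
\[
c^k_t:=\overline{y}_t+(\Delta y_t-\Delta y_k)^+,
\qquad
H_k(x):=\Gamma\Delta y_k+(c^k)^Tg(x).
\]
Minimizing $H_k$ over $\X$ is a nominal program with modified costs and counts,
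as in \cite{AL}, as one oracle call. We use the index set of \cite{LK},
\[
\cL:=\{k\in[N]:\ k>\Gamma,\ k-\Gamma\text{ odd}\}\cup\{N+1\},
\qquad |\cL|=\Bigl\lceil\frac{N-\Gamma}{2}\Bigr\rceil+1 .
\]

\begin{theorem}\label{T:oracle}
Let Assumption~\ref{A:assign} hold and let $g(\X)\subseteq\{0,1\}^N$. For every
$\cK$ with $\cL\subseteq\cK\subseteq[N+1]$ and every $x\in\X$, we have
$R(x)=\min_{k\in\cK}H_k(x)$. Consequently,
\begin{equation}\label{E:oracle}
\min_{x\in\X}R(x)
=\min_{k\in\cK}\Bigl\{\Gamma\Delta y_k+\min_{x\in\X}\,(c^k)^Tg(x)\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $x$ and put $d_t:=\Delta y_t\,g_t(x)$. By Theorem~\ref{T:main}, and because
$g_t(x)\in\{0,1\}$ and $\Delta y_k\ge0$,
\[
R(x)=\overline{y}^Tg(x)+\Top(d),\qquad
H_k(x)=\overline{y}^Tg(x)+\Gamma\Delta y_k+\sum_{t\in[N]}(d_t-\Delta y_k)^+ .
\]
Lemma~\ref{L:threshold} gives $R(x)\le H_k(x)$ for all $k$. It remains to find
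$k\in\cL$ for which~\eqref{E:tight} holds with $\theta=\Delta y_k$.

Let $\cS$ consist of the first $\Gamma$ indices $t$ with $g_t(x)=1$, or of all
of them if there are fewer. If $|\cS|<\Gamma$, take $k=N+1$. Then $\theta=0$ and
$d$ vanishes outside $\cS$. Otherwise, $p:=\max\cS\ge\Gamma$, so one of $p$ and
$p+1$ belongs to $\cL$; call it $k$. For $t\in\cS$, we have
$d_t\ge\Delta y_p\ge\theta$. For $t\notin\cS$, we have $g_t(x)=0$ or $t>p$, and
thus $d_t\le\Delta y_{p+1}\le\theta$. In both cases, \eqref{E:tight} holds.

Exchanging the two minimizations yields~\eqref{E:oracle}. All minima are
attained because $g(\X)$ is finite.
\end{proof}

With $\cK=[N+1]$, equation~\eqref{E:oracle} is Corollary~3.12 of \cite{AL} when
$g(x)=x$, and Theorem~3.14 when $n=1$ and $B$ is the identity matrix. In the
latter setting, $\cK=\cL$ gives the reformulation in Theorem~3.16. The pruning
rule in that theorem follows from
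$H_k\ge\Gamma\Delta y_k\ge\Gamma\Delta y_l$ for $k\le l$: once some subproblem
has an optimal value below $\Gamma\Delta y_l$, its constant term included, all
indices $k\le l$ can be discarded.

Since the identity holds at every point, exact and approximate oracles can be
treated at once.

\begin{corollary}[cf.\ \cite{AL}, Theorem 3.15]\label{C:algo}
In the setting of Theorem~\ref{T:oracle}, let $\alpha\ge1$. For each $k\in\cL$,
let $x^k\in\X$ satisfy $(c^k)^Tg(x^k)\le\alpha\min_{x\in\X}(c^k)^Tg(x)$. If
$l\in\cL$ minimizes $H_l(x^l)$, then $R(x^l)\le\alpha\min_{x\in\X}R(x)$. In
particular, $\lceil(N-\Gamma)/2\rceil+1$ calls of an exact oracle solve the
$\Gamma$--counterpart.
\end{corollary}

\begin{proof}
Let $x^*$ minimize $R$ and choose $k\in\cL$ with $R(x^*)=H_k(x^*)$. Then
\[
R(x^l)\le H_l(x^l)\le H_k(x^k)\le\alpha H_k(x^*)=\alpha R(x^*),
\]
where the third inequality also uses
$\Gamma\Delta y_k\le\alpha\Gamma\Delta y_k$.
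\end{proof}

\begin{remark}
We did not need the decomposition in Theorem~3.10 of \cite{AL}, but it also
follows from Lemma~\ref{L:threshold}. There, the $m$ terms are $u_i^Tl_i(x)$
with vectors $l_i(x)\ge0$ and $u_i$ in a box
$[\overline{u}_i,\overline{u}_i+\Delta u_i]$, so the deviations are
$d_i(x)=\Delta u_i^Tl_i(x)$. Put $d_0:=0$. Condition~\eqref{E:tight} holds when
$\cS$ indexes $\Gamma$ largest deviations and $\theta$ is the smallest of these.
Hence
\[
\Top(d(x))=\min_{0\le k\le m}
\Bigl\{\Gamma d_k(x)+\sum_{i\in[m]}\bigl(d_i(x)-d_k(x)\bigr)^+\Bigr\}.
\]
For fixed $k$ and $\cQ\subseteq[m]$, let $\X_\cQ$ be the set of $x\in\X$ with
$d_i(x)\ge d_k(x)$ for $i\in\cQ$ and $d_i(x)\le d_k(x)$ for $i\notin\cQ$. These
sets cover $\X$, and on $\X_\cQ$ the last sum equals
$\sum_{i\in\cQ}(d_i(x)-d_k(x))$. Adding the nominal value and taking the infimum
over $k$, $\cQ$ and $x\in\X_\cQ$ gives the decomposition.
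\end{remark}

\section{Examples}\label{S:examples}

\paragraph*{Scheduling and quadratic assignment}
Both applications below are taken from \cite{AL}. In each of them, the nonzero
component of a block changes with $x$, as Assumption~\ref{A:assign} permits.

\begin{example}
Consider $m$ jobs with uncertain processing times $u_i$ on one machine, as in
\cite{BPP}. Let $\X$ be the set of $m\times m$ permutation matrices, where
$x_{i,j}=1$ places job $i$ in position $j$. The total completion time has the
form~\eqref{P:block} with $b_{i,j}=m+1-j$ and $g(x)=x$. Each job occupies one
position, so Corollary~\ref{C:algo} solves the $\Gamma$--counterpart by
$\lceil(m^2-\Gamma)/2\rceil+1$ linear assignment problems.
\end{example}

\begin{example}
In the quadratic assignment problem with $q$ facilities, a block is a pair
$(i,i')$ of facilities with an uncertain flow. Its components are the products
$x_{i,j}x_{i',j'}$ for pairs $(j,j')$ of locations, weighted by their distance.
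If $x$ encodes the permutation $\pi$, only the component
$(j,j')=(\pi(i),\pi(i'))$ is nonzero. Thus $\lceil(q^4-\Gamma)/2\rceil+1$ oracle
calls suffice. As in \cite{AL}, the subproblems have general four--index costs,
which need not factor into flows and distances.
\end{example}

\paragraph*{The role of the hypotheses}
The next two examples mark the limits of the results.

\begin{example}
Suppose that $b_{i,j}g_{i,j}(x)>0$ for two indices $j$ in the same block $i$.
Choose $\Gamma=1$ and let $\Delta u$ be the $i$--th unit vector. The largest row
sum of $D$ then exceeds its largest entry, so $R(x)>\widetilde R(x)$. Hence, if
all $b_{i,j}$ are positive, Assumption~\ref{A:assign} is necessary for
$R=\widetilde R$ to hold for all $\Delta u$ and $\Gamma$.
\end{example}

\begin{example}
The introduction of \cite{AL} announces the oracle result for
program~\eqref{P:block} without mentioning the restriction to $0/1$--functions
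under which it is later derived. This restriction cannot simply be dropped. Let
$m=2$, $n=\Gamma=1$, $\overline{u}=0$, $\Delta u=(1,1)$, let $B$ be the identity
matrix, and let $g(x)=x$ on $\X=\{(1,3),(2,2),(3,1)\}$. Then
$R(x)=\max\{x_1,x_2\}$ has the unique minimizer $(2,2)$. This is the midpoint of
the other two points, so an oracle can answer every linear query with one of
those two. No number of calls then distinguishes $\X$ from
$\X\setminus\{(2,2)\}$, although their robust optimal values are $2$ and $3$.
\end{example}

\section{Conclusion}\label{S:conclusion}
Under an assignment structure, programs~\eqref{P:block} and~\eqref{P:split} have
the same nominal value and the same nonzero deviations at every feasible point.
This alone proves the equivalence theorem of Adelhütte and Liers. Their oracle
and approximation results for $0/1$--functions need one further inequality. The
duality--based reformulations of \cite{AL} for general concave uncertainty serve
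a different purpose, namely evaluating the deviations, and we have not revisited
them. For interval uncertainty and nonnegative functions, the deviations are
explicit and no such step is required.

\end{document}
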